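# PRECONDITIONER-FREE STABILITY OF PRECONDITIONED GRADIENT DESCENT AT EVERY ITERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how much a preconditioner can amplify the effect of one training example on gradient descent. For strongly convex risks, recent bounds lose their dependence on the preconditioner $P$ in the limit, but at intermediate times they grow polynomially with its condition number $\chi^2$. We show that, for regularized losses and under the same assumptions, this dependence can be removed at every iteration. We also determine the worst case up to absolute constants. When the method starts at the minimizer of the regularizer, it is

$$\Theta\Big(\frac{G}{\mu n}\min\Big\{\chi,\ 1+\frac{L_HG}{\mu^2},\ \sqrt n\Big\}\Big),$$

where $G$ bounds the loss gradients, $\mu$ is the strong convexity constant and $L_H$ is the Lipschitz constant of the Hessians. With projection, the middle entry disappears, even for isotropic quadratics in the plane. For stochastic updates, we prove preconditioner-free mean-square bounds in the long run for every admissible step size. In the regularized setting, we also prove them at finite times under a polylogarithmic step-size condition. Generalization bounds follow.

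## 1 INTRODUCTION

A learning algorithm is stable if changing one record barely moves its output, and stable algorithms generalize (Bousquet & Elisseeff, 2002). For $\mu$-strongly convex risks, the empirical minimizer moves by at most $\varepsilon=2G/(\mu n)$. Plain gradient methods obey the same bound throughout training (Hardt et al., 2016).

Preconditioned gradient descent (PGD) reaches the same minimizer along a different path. The usual contraction argument gives only $\chi^2\varepsilon$ for it, where $\chi^2$ is the condition number of the preconditioner. Anonymous (2027) refined this by writing the displacement $\Delta_t$ between two runs as a term $\mathcal B_t$ of norm at most $\varepsilon$ plus a vanishing remainder. Around the relaxation time of the algorithm, however, the bound on this remainder in their Theorem 3.5 has order

$$\chi^2\,\frac{L_\ell\widetilde D_0}{\mu n}+\chi^4\,\frac{L_HGD_\Sigma}{\mu^2n},\tag{1.1}$$

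where $L_\ell$ is the smoothness of the loss and $\widetilde D_0,D_\Sigma$ are initial distances. This leaves open whether a badly conditioned $P$ can destroy $O(1/n)$ stability before convergence.

We show that it cannot in the regularized setting, and that it can under constraints. Our contributions are as follows.

- **A preconditioner-free transient.** Under the assumptions of that theorem, we bound $\Delta_t$ and $\Delta_t-\mathcal B_t$ by $C/n$, with $C$ independent of $P$, the step size, the iteration and the dimension (Theorem 3.4).
- **Matching lower bounds.** We determine the worst-case stability jointly in $\chi$, $L_H$ and $n$, with and without projection (Theorems 3.5 and 4.2).
- **Stochastic updates.** The persistent noise terms depend on $P$ only through the largest effective step size. We prove a last-iterate bound of the same kind (Theorem 3.6) and deduce generalization guarantees.

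Section 2 fixes notation. Sections 3 and 4 treat the regularized and constrained settings, Section 5 gives statistical consequences, and Section 6 discusses earlier work. All proofs are in the appendices.

## 2 Preconditioned Gradient Methods

Let $n\ge2$, and let $S=(z_1,\dots,z_n)$ and $\widetilde S$ differ in one record, which we take to be the last. Write $f_i=f(\cdot,z_i)$ and $F=\frac1n\sum_if_i$, and define $\widetilde f_i,\widetilde F$ likewise. Given a fixed $P\succ0$ and a step size $\gamma>0$, the iterates are

$$x_{t+1}=\Pi(x_t-\gamma Pg_t).$$

For PGD, $g_t=\nabla F(x_t)$. For its stochastic version PSGD, $g_t=\nabla f_{I_t}(x_t)$ with i.i.d. uniform indices $I_t$. The map $\Pi$ is the identity in Section 3 and the projection onto a set $K$ in the $P^{-1}$-norm in Section 4.

The run $\widetilde x_t$ on $\widetilde S$ uses the same $x_0$ and the same indices. The empirical minimizers are $x_\star,\widetilde x_\star$, and we put $\Delta_t=x_t-\widetilde x_t$ and $\Delta_\star=x_\star-\widetilde x_\star$.

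**Constants.** In both settings the Hessians of $f(\cdot,z)$ lie between $\mu I$ and $LI$. Set

$$Q=\gamma P,\qquad\eta=\gamma\lambda_{\max}(P),\qquad\rho=1-\gamma\mu\lambda_{\min}(P),\qquad\chi=\sqrt{\lambda_{\max}(P)/\lambda_{\min}(P)}.$$

We always assume that the step is *admissible*, meaning $\eta\le1/L$. The deterministic and stochastic reference scales are

$$\varepsilon=\frac{2G}{\mu n},\qquad\sigma=\varepsilon\sqrt{1+\eta\mu n}.$$

We let $D\ge 0$ be any number such that $F(x_0)-F(x_\star)$ and $\widetilde F(x_0)-\widetilde F(\widetilde x_\star)$ are at most $\mu D^2/2$. If $G_0\ge\sup_z\|\nabla f(x_0,z)\|$, strong convexity allows the choice $D=G_0/\mu$.

**Notation.** For $t\in\mathbb N\cup\{\star\}$, define

$$H_t=\int_0^1\nabla^2F(\widetilde x_t+s\Delta_t)\,ds,\qquad A_t=I-QH_t,\qquad\delta_t=\nabla f_n(\widetilde x_t)-\nabla\widetilde f_n(\widetilde x_t).$$

The norm $\|\cdot\|$ is Euclidean or spectral, $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$, and $0^0=1$.

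## 3 The Regularized Setting

Let $f(x,z)=\ell(x,z)+r(x)$ on $\mathbb R^d$. The following hypotheses are those of Anonymous (2027, Section 3).

**A 3.1 (Loss and regularizer).** The regularizer $r$ is $C^2$, $\mu$-strongly convex and $L_r$-smooth. Each $\ell(\cdot,z)$ is $C^2$, convex and $L_\ell$-smooth, with gradients of norm at most $G$.

**A 3.2 (Lipschitz Hessian).** Each $\nabla^2f(\cdot,z)$ is $L_H$-Lipschitz.

Here $L=L_r+L_\ell$ and $G_0=G+\|\nabla r(x_0)\|$. We use four constants, none of which involves $P$ or $\gamma$:

$$L_\delta=\min\{L_\ell,\sqrt{8GL_H}\},\qquad M=\frac{L_HD}\mu,\qquad\nu=\frac{L_HG}{\mu^2},\qquad\Xi=1+2M+\frac{L_\delta D}G.$$

### 3.1 Deterministic PGD: a transient that does not depend on the preconditioner

Anonymous (2027) linearize at the minimizers, which produces the term $\mathcal B_t=(I-A_\star^t)\Delta_\star$. We linearize at the current iterates.

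**Proposition 3.3 (Decomposition at the current iterates).** *Under A 3.1, for $0\le s<t$,*

$$\Delta_t=A_t^{t-s}\Delta_s-\underbrace{\frac1n\sum_{k=s}^{t-1}A_t^{t-1-k}Q\delta_k}_{\text{response to the replacement}}-\underbrace{\sum_{k=s}^{t-1}A_t^{t-1-k}Q(H_k-H_t)\Delta_k}_{\text{change of curvature}}.\tag{3.1}$$

The kernel $A_t^{t-1-k}Q$ has norm at most $1/(\mu(t-k))$ for every $P$. The difference $H_k-H_t$ compensates for this weight, because every PGD path satisfies

$$\sum_{k<t}\frac{\|x_k-x_t\|^2}{(t-k)^2}\le\frac{4D^2}t.$$

This inequality is in the Euclidean norm, although the algorithm descends in another geometry. It leads to our main result.

**Theorem 3.4 (Preconditioner-free stability).** *Assume A 3.1 and A 3.2, and let*

$$\mathcal E=\frac D{\mu n}\Big(L_\delta+\frac{2L_HG}\mu\Big).$$

*For every $P\succ0$, every admissible step and every $t\ge0$, PGD satisfies*

$$\|\Delta_t\|\le\varepsilon+2\mathcal E=\Xi\varepsilon,\qquad\|\Delta_t-\mathcal B_t\|\le7\,\mathcal E\,\rho^{(t-3)_+/4}.\tag{3.2}$$

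*In particular, if $x_0$ minimizes $r$, then $\sup_t\|\Delta_t\|\le(1+\sqrt{2\nu})^2\varepsilon$.*

The proof is in Appendix A.3. Both powers of $\chi$ in (1.1) are gone, and the remainder still decays geometrically. The last statement covers ridge regularization started at zero.

Two differences from the earlier theorem should be noted. Our $D$ measures the initial error in function value, and its smallest value can exceed the initial Euclidean distances by a factor of at most $\sqrt{L/\mu}$. Also, the earlier remainder decays as $t^2\rho^t$, so it is smaller at very large times. One can always take the minimum of the two bounds.

The linear growth in $\nu$ is necessary. The next theorem gives the full tradeoff.

**Theorem 3.5 (Worst case in the regularized setting).** *Fix $\mu,G>0$, $L_H\ge0$, $\bar\chi\ge1$ and $n\ge2$. Let $\mathfrak S_{\rm r}$ be the supremum of $\|\Delta_t\|$ for PGD over:*

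- *all problems satisfying A 3.1 and A 3.2, in any dimension and with any finite $L$, started at $x_0=\arg\min r$;*
- *all neighboring datasets, all $P$ with $\chi\le\bar\chi$, all admissible steps and all $t$.*

*There is an absolute constant $c>0$ such that*

$$c\,\varepsilon\min\{\bar\chi,1+\nu,\sqrt n\}\le\mathfrak S_{\rm r}\le3\,\varepsilon\min\{\bar\chi,1+\nu,\sqrt n\}.$$

The proof is in Appendix A.4. In the lower bound, the replaced record puts one run ahead of the other by a time of order $1/n$. The regularizer then steers both runs from the slowest eigendirection of $P$ to the fastest, where this lead becomes a large distance. Passing through intermediate eigenvalues keeps $L_H$ small. Turning by small angles keeps the total loss of speed bounded.

### 3.2 Stochastic PGD: finite horizons and the long run

Now let $\Delta_t$ refer to PSGD, and let $\Delta_t^{\rm d}$ be the displacement of PGD with the same parameters. For $t\ge1$ put

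$$\vartheta_t=8(1+M)\Big(\nu+\frac{L_\delta}\mu\Big)(1+2M+\log t)\sqrt{2\eta\mu\log(4nt^3)}.$$

**Theorem 3.6 (Last iterate of PSGD).** *Assume A 3.1 and A 3.2. If $\vartheta_t\le1/2$, then for every $P\succ0$,*

$$\|\Delta_t-\Delta_t^{\rm d}\|_{L^2}\le2\vartheta_t\Xi\varepsilon+(6+4M)\,\varepsilon\sqrt{\eta\mu n},\qquad\|\Delta_t\|_{L^2}\le7\,\Xi\sigma.$$

For fixed problem constants, the condition holds once $\eta$ is a small multiple of $\log^{-3}(nt)$. Adding (3.2) gives a bound on $\Delta_t-\mathcal B_t$. By comparison, the leading noise term in Anonymous (2027, Theorem 3.7) tends to $\chi\,\varepsilon\sqrt{\eta\mu n}$, and the other persistent terms there contain powers up to $\chi^5$ at fixed $\eta$.

Long horizons need neither the condition on $\vartheta_t$ nor A 3.2.

**Proposition 3.7 (Time averages and long run).** *Under A 3.1, for every admissible step and all $T\ge1$, $t\ge0$,*

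$$\frac1T\sum_{k<T}\mathbb E\|\Delta_k\|^2\le\sigma^2,\qquad\|\Delta_t\|_{L^2}\le\sigma+\frac{2\chi G_0}\mu\rho^t.\tag{3.3}$$

*There is a one-dimensional problem with $\lim_t\mathbb E\|\Delta_t\|^2\ge\sigma^2/2$.*

Both results are proved in Appendix B. The last term in (3.3) is at most $\varepsilon$ from time $T_0=\lceil\chi^2\log(\chi nG_0/G)/(\eta\mu)\rceil$ onward. Hence $\vartheta_{T_0}\le1/2$ implies $\sup_{t\ge0}\|\Delta_t\|_{L^2}\le7\Xi\sigma$. In this infinite-horizon statement, $\chi$ appears only inside logarithms in the step-size condition.

## 4 The Constrained Setting

Let $K$ be compact and convex, with $x_0\in K$. Here we take $G_0=G$.

**A 4.1 (Loss on $K$).** Each $f(\cdot,z)$ is $C^2$ and satisfies $\mu I\preceq\nabla^2f\preceq LI$ and $\|\nabla f\|\le G$ on $K$.

### 4.1 Deterministic updates

Projection has the same effect on the worst case as letting $L_H\to\infty$.

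**Theorem 4.2 (Worst case with projection).** *Fix $\mu,G>0$, $\bar\chi\ge1$ and $n\ge2$. Let $\mathfrak S_{\rm p}$ be the supremum of $\|\Delta_t\|$ for projected PGD over problems satisfying A 4.1, initial points, neighboring datasets, matrices $P$ with $\chi\le\bar\chi$, admissible steps and times. Then*

$$\tfrac1{40}\,\varepsilon\min\{\bar\chi,\sqrt n\}\le\mathfrak S_{\rm p}\le\varepsilon\min\{\bar\chi,2\sqrt n\}.$$

*The lower bound holds already for $d\le2$ and $\nabla^2f=\mu I$.*

The best preconditioner-free rate under constraints is therefore $\Theta(G/(\mu\sqrt n))$. In particular, the bound $\|\Delta_t\|\le\Xi\varepsilon$ has no projected analogue.

### 4.2 Stochastic updates

The amplification in Theorem 4.2 does not survive time averaging, even with sampling noise.

**Proposition 4.3 (Projected PSGD).** *Under A 4.1, projected PSGD satisfies both inequalities in (3.3).*

The proofs for this section are in Appendix C.

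## 5 Generalization Guarantees

Let $S$ be i.i.d., let $x_0$ and $P$ be independent of it, and assume that $f$ is measurable in $z$ with $\mathbb E_z|f(x_0,z)|<\infty$. Put $\mathcal R=\mathbb E_zf(\cdot,z)$ and $\operatorname{gen}(x)=|\mathbb E[\mathcal R(x)-F(x)]|$. We take $D=G_0/\mu$, so that $\Xi$ and $\vartheta_t$ do not depend on the sample.

**Theorem 5.1 (Generalization and excess risk).**

*(a) Under A 3.1 and A 3.2, PGD satisfies, for all $P$ and $t$,*

$$\operatorname{gen}(x_t)\le\frac{2\Xi G^2}{\mu n},\qquad\mathbb E\mathcal R(x_t)-\min\mathcal R\le\frac{2\Xi G^2}{\mu n}+\frac{G_0^2}{2\mu}\rho^t.$$

*(b) Under the same assumptions, if $\vartheta_t\le1/2$, PSGD satisfies $\operatorname{gen}(x_t)\le7\Xi\big(\frac{2G^2}{\mu n}+\eta G^2\big)$.*

*(c) Under A 3.1 or A 4.1, the average $\bar x_T=\frac1T\sum_{t<T}x_t$ satisfies $\operatorname{gen}(\bar x_T)\le\frac{2G^2}{\mu n}$ for deterministic updates and $\operatorname{gen}(\bar x_T)\le\frac{2G^2}{\mu n}+\eta G^2$ for stochastic ones.*

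The proof is in Appendix D. Part (c) can replace the term $2\chi^2G^2/(\mu n)$ obtained after Theorem 5.2 of Anonymous (2027), whose optimization error already contains $\eta G^2/2$.

## 6 Related Work

**Stability under preconditioning.** The closest work is Anonymous (2027). We take from it the two settings, the secant Hessians, the term $\mathcal B_t$ and the bound $\|\mathcal B_t\|\le\varepsilon$ in the regularized case. Kozachkov et al. (2022) derive stability from contraction, with polynomial dependence on the spectrum of the preconditioner. Vary et al. (2026) obtain on-average mean-square stability with the shape $n^{-2}+\eta/n$ of our $\sigma^2$. They need neither bounded gradients nor Lipschitz Hessians, and their stability constants depend on $P$.

**Stability through convergence.** Charles & Papailiopoulos (2018) compare an algorithm with the empirical minimizer. Bounds of that type contain the optimization error, so they reach order $1/n$ only near convergence. The invariance theorem of Gonen & Shalev-Shwartz (2018) concerns the minimizer under preconditioning of the data.

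**Evolution equations.** Our upper bounds adapt tools from the theory of parabolic equations, surveyed by Arendt et al. (2016). Lemma A.1 is a discrete form of the energy estimate of Lions (1961), and resembles the usual regret inequality. Freezing coefficients at the final time is classical (Acquistapace & Terreni, 1987; Haak & Ouhabaz, 2015). Dier (2015) obtains pointwise control of solutions for symmetric coefficients of bounded variation. These works assume regularity of the coefficients in time. We derive it from the descent dynamics, by combining a smoothing estimate in the spirit of Brezis (1973) with a Hardy inequality. The restart coupling in Appendix B.3 is standard for iterated random maps (Diaconis & Freedman, 1999).

## 7 Conclusion

With Lipschitz Hessians, unconstrained PGD is $O(1/n)$-stable at every iteration, uniformly over preconditioners. With constraints, the corresponding rate is exactly $n^{-1/2}$.

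Some questions remain. The construction for Theorem 3.5 lets $L/\mu$ and $d$ grow, so better bounds may hold when these are fixed. Our lower bounds concern parameter stability and do not give lower bounds on the generalization gap. Finally, we do not know whether the step-size condition in Theorem 3.6 is necessary.

## A PROOFS FOR THE DETERMINISTIC REGULARIZED SETTING

### A.1 Basic estimates

Write $\|u\|_*^2=u^\top Q^{-1}u$, and let $H$ denote any symmetric matrix with $\mu I\preceq H\preceq LI$. We have

$$(1-\rho)\|u\|_*^2\le\mu\|u\|^2,\qquad\|u\|^2\le\eta\|u\|_*^2,\qquad\eta\mu=\chi^2(1-\rho).\tag{A.1}$$

The spectrum of $I-Q^{1/2}HQ^{1/2}$ lies in $[0,\rho]$, so $\|(I-QH)u\|_*\le\rho\|u\|_*$. The map $\Pi$ is nonexpansive in $\|\cdot\|_*$. In both settings $\|\delta_t\|\le2G$.

Under A 3.1 and A 3.2 we also have

$$\|\nabla^2f(x,z)-\nabla^2f(x,z')\|\le L_\delta.\tag{A.2}$$

The bound $L_\ell$ holds because $r$ cancels and both loss Hessians lie between $0$ and $L_\ell I$. The other bound is Landau's inequality. The map $g=\nabla f(\cdot,z)-\nabla f(\cdot,z')$ is bounded by $2G$ and has a $2L_H$-Lipschitz Jacobian. Expanding $g(x+su)-g(x-su)$ for a unit vector $u$ gives $\|\nabla g(x)u\|\le2G/s+L_Hs$, and we minimize over $s>0$.

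**Lemma A.1 (Energy).** *Let $u^+=u-Q(Hu+b)$, where $u$ is fixed and $H,b$ may be random. Then*

$$\mathbb E\|u^+\|_*^2\le\|u\|_*^2-\mu\|u\|^2+\frac{1-\eta\mu}\mu(\mathbb E\|b\|)^2+\eta\,\mathbb E\|b\|^2.\tag{A.3}$$

*In particular, for every realization,*

$$\|u^+\|_*^2\le\|u\|_*^2-\mu\|u\|^2+\|b\|^2/\mu\le\rho\|u\|_*^2+\|b\|^2/\mu.\tag{A.4}$$

*Proof.* Expanding the square and using $Q\preceq\eta I$ gives

$$\|u^+\|_*^2-\|u\|_*^2\le-u^\top(2H-\eta H^2)u-2\langle(I-\eta H)u,b\rangle+\eta\|b\|^2.$$

Since $\eta L\le1$, we have $2H-\eta H^2\succeq\mu(2-\eta\mu)I$ and $\|I-\eta H\|\le1-\eta\mu$. The right side is therefore at most

$$-\mu\|u\|^2+(1-\eta\mu)\big(2\|u\|\|b\|-\mu\|u\|^2\big)+\eta\|b\|^2.$$

Take expectations and maximize the bracket over $\|u\|$ to get (A.3). The nonrandom case and (A.1) give (A.4). □

For a sequence of vectors or matrices and $s<t$, define the seminorm

$$[a]_{s,t}=\Big((t-s)\sum_{k=s}^{t-1}\frac{\|a_k-a_t\|^2}{(t-k)^2}\Big)^{1/2}.$$

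**Lemma A.2 (Regularity of the path).** *For PGD, with or without projection, the steps $v_k=x_{k+1}-x_k$ satisfy*

$$\sum_{k\ge0}(k+1)\|v_k\|^2\le D^2.\tag{A.5}$$

*Without projection, we also have*

$$F(x_s)-F(x_\star)\le\tfrac\mu2D^2\rho^s,\qquad\|x_s-x_\star\|\le D\rho^{s/2},\qquad[x]_{s,t}\le2D\rho^{s/2}.\tag{A.6}$$

*Proof.* The optimality condition for $\Pi$ gives $\langle\nabla F(x_k),v_k\rangle\le-\|v_k\|_*^2$. Smoothness and $\eta L\le1$ then give $F(x_{k+1})\le F(x_k)-\frac12\|v_k\|_*^2$. Hence $\sum_k\|v_k\|_*^2\le\mu D^2$.

Compare the updates from $x_{k+1}$ and from $x_k$. By (A.4) with $b=0$, we have $\|v_{k+1}\|_*^2\le\|v_k\|_*^2-\mu\|v_k\|^2$. Thus $\mu\sum_{i\ge k}\|v_i\|^2\le\|v_k\|_*^2$, and summing over $k$ proves (A.5).

Without projection, strong convexity gives

$$\|v_k\|_*^2=\nabla F(x_k)^\top Q\nabla F(x_k)\ge2(1-\rho)\big(F(x_k)-F(x_\star)\big).$$

This proves the first bound in (A.6), which implies the second.

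For the third, the first bound lets us restart the run at time $s$, so it suffices to treat $s=0$. Put $c_i=t-i-\frac12$. A convex function's value at the midpoint of a unit interval is at most its integral over that interval. Therefore

$$\sum_{i=k}^{t-1}c_i^{-1/2}\le2\sqrt{t-k},\qquad\sum_{k=0}^i(t-k)^{-3/2}\le2\big(c_i^{-1/2}-(t+\tfrac12)^{-1/2}\big).$$

By Cauchy–Schwarz, $\|x_t-x_k\|^2\le2\sqrt{t-k}\sum_{i=k}^{t-1}c_i^{1/2}\|v_i\|^2$. Exchange the sums and use $1-\sqrt u\le1-u$ on $[0,1]$:

$$\sum_{k<t}\frac{\|x_t-x_k\|^2}{(t-k)^2}\le4\sum_{i<t}\Big(1-\sqrt{\frac{c_i}{t+1/2}}\Big)\|v_i\|^2\le\frac4t\sum_{i<t}(i+1)\|v_i\|^2\le\frac{4D^2}t.\qquad\square$$

The lemma uses only smoothness and strong convexity of the objective. Under A 3.2, for $k,t\in\mathbb N\cup\{\star\}$,

$$\|H_k-H_t\|\le\tfrac{L_H}2\big(\|x_k-x_t\|+\|\widetilde x_k-\widetilde x_t\|\big),\qquad\|\delta_k-\delta_t\|\le L_\delta\|\widetilde x_k-\widetilde x_t\|.$$

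Applying (A.6) to both runs gives

$$\begin{aligned}\|H_s-H_\star\|&\le\mu M\rho^{s/2},&[H]_{s,t}&\le2\mu M\rho^{s/2},\\\|\delta_s-\delta_\star\|&\le L_\delta D\rho^{s/2},&[\delta]_{s,t}&\le2L_\delta D\rho^{s/2}.\end{aligned}\tag{A.7}$$

**Lemma A.3 (Kernel).** *Let $A=I-QH$ and $m=t-s\ge1$. For all $k\ge0$ and all vectors $u,u_k,b_k$,*

$$\|A^kQ\|\le\min\Big\{\eta,\frac1{\mu(k+1)}\Big\},\qquad\|A^mu\|\le\frac{\|u\|_*}{\sqrt{2\mu m}},\tag{A.8}$$

$$\Big\|\sum_{k=s}^{t-1}A^{t-1-k}Qb_k\Big\|\le\frac{\|b_t\|+[b]_{s,t}}\mu.\tag{A.9}$$

*For any matrices $B_k$,*

$$\Big\|\sum_{k=s}^{t-1}A^{t-1-k}Q(B_k-B_t)u_k\Big\|\le\frac{[B]_{s,t}}\mu\Big(\frac1m\sum_{k=s}^{t-1}\|u_k\|^2\Big)^{1/2}.\tag{A.10}$$

*Proof.* Let $Z=H^{1/2}QH^{1/2}$, so that $0\preceq Z\preceq I$. Then

$$A^kQ=Q^{1/2}(I-Q^{1/2}HQ^{1/2})^kQ^{1/2}=H^{-1/2}(I-Z)^kZH^{-1/2}.$$

Since $z(1-z)^k\le1/(k+1)$ on $[0,1]$, this gives the first bound in (A.8). The second follows from $(A^mQ^{1/2})(A^mQ^{1/2})^\top=A^{2m}Q$.

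The matrix $\sum_{k<m}A^kQ=H^{-1/2}(I-(I-Z)^m)H^{-1/2}$ has norm at most $1/\mu$. Write $b_k=b_t+(b_k-b_t)$. The constant part contributes at most $\|b_t\|/\mu$. The remaining part of (A.9), and (A.10), follow from (A.8) and Cauchy–Schwarz. □

**Lemma A.4 (Bounds without A 3.2).** *For deterministic updates under A 3.1 or A 4.1,*

$$\sum_{k<t}\|\Delta_k\|^2\le t\varepsilon^2,\qquad\|\Delta_t\|\le\chi\varepsilon,\qquad\|\Delta_t\|^2\le\varepsilon^2+5D\varepsilon.$$

*If $D\le G/\mu$, then $\|\Delta_t\|\le2\sqrt n\,\varepsilon$.*

*Proof.* Before projection, the two updates differ by $\Delta_k-Q(H_k\Delta_k+\delta_k/n)$. By (A.4),

$$\|\Delta_{k+1}\|_*^2\le\|\Delta_k\|_*^2-\mu\|\Delta_k\|^2+\mu\varepsilon^2\le\rho\|\Delta_k\|_*^2+\mu\varepsilon^2.$$

Summing the first inequality proves the first claim. Iterating the second gives $\|\Delta_t\|_*^2\le\mu\varepsilon^2/(1-\rho)$, and (A.1) proves the second claim. For $t\ge1$, Cauchy–Schwarz and (A.5) give

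$$\begin{aligned}t\|\Delta_t\|^2&=\sum_{k<t}\|\Delta_k\|^2+\sum_{k<t}(k+1)\langle v_k-\widetilde v_k,\Delta_k+\Delta_{k+1}\rangle\\&\le t\varepsilon^2+2D\sqrt t\,(\sqrt t+\sqrt{t+1})\,\varepsilon\le t(\varepsilon^2+5D\varepsilon).\end{aligned}$$

The last claim follows from $G/\mu=n\varepsilon/2$. □

### A.2 Proof of Proposition 3.3

The recursion $\Delta_{k+1}=\Delta_k-Q(H_k\Delta_k+\delta_k/n)$ can be written as

$$\Delta_{k+1}=A_t\Delta_k-Q\delta_k/n-Q(H_k-H_t)\Delta_k.$$

Iterate from $k=s$ to $k=t-1$. □

### A.3 Proof of Theorem 3.4

The case $t=0$ is trivial, so let $t\ge1$.

**The displacement.** Take $s=0$ in (3.1). By (A.9) and (A.7), the response term has norm at most $(2G+2L_\delta D)/(\mu n)$. By (A.10), (A.7) and Lemma A.4, the curvature term has norm at most $2M\varepsilon$. These add up to $\Xi\varepsilon$.

If $x_0$ minimizes $r$, take $D=G/\mu$. Then $M=\nu$ and $L_\delta D/G\le\sqrt{8\nu}$, so $\Xi\le(1+\sqrt{2\nu})^2$.

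**The reference term.** Stationarity gives $H_\star\Delta_\star=-\delta_\star/n$. Hence $\mathcal B_0=0$ and

$$\mathcal B_{k+1}=\mathcal B_k-Q(H_\star\mathcal B_k+\delta_\star/n).$$

This is PGD on a quadratic whose initial gap is at most $\mu\varepsilon^2/2$. Lemma A.2 gives $[\mathcal B]_{s,t}\le2\varepsilon$, and (A.9) gives $\|\mathcal B_k\|\le\varepsilon$.

**The remainder.** The difference $R_k=\Delta_k-\mathcal B_k$ satisfies $R_{k+1}=R_k-Q(H_kR_k+b_k)$, where

$$b_k=(H_k-H_\star)\mathcal B_k+(\delta_k-\delta_\star)/n.$$

By (A.7), $\|b_k\|\le\mu\mathcal E\rho^{k/2}$. Thus (A.4) gives $\|R_s\|_*^2\le s\rho^{s-1}\mu\mathcal E^2$ for $s\ge1$, while $R_0=0$.

Set $s=\lfloor t/2\rfloor$, $m=t-s$ and $\theta=\rho^{(t-3)_+/4}$. Then $s\le m$, $t\le2m$ and $\rho^{(s-1)_+/2}\le\theta$. With $c_k=(H_t-H_\star)\mathcal B_k+(\delta_k-\delta_\star)/n$, freezing the recursion at time $t$ gives

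$$R_t=A_t^mR_s-\sum_{k=s}^{t-1}A_t^{t-1-k}Qc_k-\sum_{k=s}^{t-1}A_t^{t-1-k}Q(H_k-H_t)\Delta_k.$$

We bound the three terms in order.

1. By (A.8), the first has norm at most $\mathcal E\theta/\sqrt2$.
2. By (A.7) and the bounds on $\mathcal B$, we have $\|c_t\|\le\mu\mathcal E\theta$ and $[c]_{s,t}\le2\mu\mathcal E\theta$. By (A.9), the second has norm at most $3\mathcal E\theta$.
3. By (A.10) and Lemma A.4, the third has norm at most $2M\theta\sqrt{t/m}\,\varepsilon\le2\sqrt2\,\mathcal E\theta$.

The total is at most $7\mathcal E\theta$. □

### A.4 Proof of Theorem 3.5

The upper bound follows from Lemma A.4, Theorem 3.4 and $(1+\sqrt{2\nu})^2\le3(1+\nu)$.

For the lower bound, let $\alpha=\min\{\bar\chi,1+\nu,\sqrt n\}$. Replacing $(f,x_0,\gamma)$ by $(af(\cdot/b),bx_0,\gamma b^2/a)$ multiplies the iterates and $\varepsilon$ by $b$, and preserves $\nu$ and admissibility. We may therefore assume $\mu=1$ and $G=3$. Then $\varepsilon=6/n$ and $L_H\ge(\alpha-1)/3$.

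**Step 1: scales.** For $j\ge1$ let

$$N_j=10j^2,\qquad\phi_j=\frac\pi{2N_j},\qquad\beta_j=\frac{\phi_j^2}{100}.$$

Since $N_j\log(1/\beta_j)$ grows at most polynomially in $j$, dominated convergence gives an absolute constant $C\ge\max\{38,\beta_1^{-10}\}$ such that

$$\sum_{j\ge1}N_j\,\beta_j^{-2N_j-2}\,C^{-(8/7)^{j-1}/8}\le\frac1{36}.$$

Suppose first that $\alpha<C$. Take $d=1$, $r=x^2/2$, $\ell=zx$ with $z=\pm3$, and $P=\gamma=1$. Flipping one record gives $\|\Delta_1\|=\varepsilon\ge\alpha\varepsilon/C$.

From now on $\alpha\ge C$. Let $m\ge1$ be the largest integer with $\alpha^{2(7/8)^m}\ge C$. For $0\le j\le m$ put

$$q_j=\alpha^{2(7/8)^{m-j}},\qquad p_j=\alpha^2/q_j.$$

Then $q_{j-1}=q_j^{7/8}$, $C\le q_0<C^{8/7}$ and $1=p_m<\dots<p_0$. The choice of $C$ gives

$$\sum_{j=1}^mN_j\,\beta_j^{-2N_j-2}\,q_{j-1}^{-1/8}\le\frac1{36}.\tag{A.11}$$

We work in $\mathbb R^{m+1}$ with basis $e_0,\dots,e_m$ and coordinates $y^j=\langle y,e_j\rangle$. Let $P=\operatorname{diag}(p_0,\dots,p_m)$, so that $\chi=\sqrt{p_0}\le\bar\chi$.

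Let $[0,T]$ consist of consecutive *slots* $(j,i)$ of length $\tau_{j,i}=\beta_j^i/p_{j-1}$. They are ordered by $j=m,\dots,1$ and, within *stage* $j$, by $i=1,\dots,N_j$. The slot following $(j,i)$ has length at most $\beta_j\tau_{j,i}$. Across stages, this holds because (A.11) gives $p_{j-1}/p_{j-2}=q_{j-1}^{-1/8}\le\beta_j^{N_j+1}$. Summing geometric series,

$$T-(\text{end of slot }(j,i))\le2\beta_j\tau_{j,i},\qquad T-(\text{start of stage }j)\le2\beta_j/p_{j-1}.\tag{A.12}$$

**Step 2: target velocities.** Stage $j$ turns the velocity from $e_j$ to $e_{j-1}$. Set $u_m=1$ and $u_{j-1}=u_j(1-\phi_j^2)^{N_j}$, and define

$$w_{j,i}=u_j(1-\phi_j^2)^i\big(\cos(i\phi_j)e_j+\sin(i\phi_j)e_{j-1}\big),\qquad a_{j,i}=w_{j,i-1}-w_{j,i}.$$

Thus $w_{m,0}=e_m$ and $w_{j,N_j}=w_{j-1,0}$. Since $\sum_jN_j\phi_j^2\le\pi^4/240<1/2$, every $\|w_{j,i}\|$ lies in $[1/2,1]$. Also $\|a_{j,i}\|\le\phi_j+\phi_j^2\le1$. We claim that

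$$\langle a_{j,i},w_{j,l}\rangle\ge\phi_j^2/12\ge8\beta_j\qquad(0\le l\le i).\tag{A.13}$$

Drop the index $j$ and divide by $\|w_{i-1}\|\|w_l\|\ge1/4$. For $l=i$, the quotient is $\cos\phi-1+\phi^2\ge\phi^2/2$. For $l<i$, it is

$$\cos((i-l-1)\phi)-(1-\phi^2)\cos((i-l)\phi)\ge1-\cos\phi\ge\phi^2/3,$$

because cosine is nonnegative and concave on $[0,\pi/2]$. This proves (A.13).

**Step 3: a convex potential that realizes the turns.** Let $\psi$ vanish on $(-\infty,0]$, with $\psi'(u)=3u^2-2u^3$ on $[0,1]$ and $\psi'=1$ on $[1,\infty)$. It is convex and $C^2$, and $\psi''$ is bounded and $6$-Lipschitz.

We construct a potential $V=\sum_{j,i}V_{j,i}$ together with the solution of

$$\dot y=e_m-Py-\nabla V(y),\qquad y(-\log2)=-e_m.\tag{A.14}$$

Begin with $V=0$, so that $y(s)=(1-\exp(-s))e_m$ for $s\le0$. At the starting time $s_{j,i}$ of slot $(j,i)$, add the *wall*

$$V_{j,i}(y)=\omega_{j,i}\,\psi\big(h_{j,i}(y)/\omega_{j,i}\big),\qquad h_{j,i}(y)=\langle a_{j,i},y-y(s_{j,i})\rangle,\qquad\omega_{j,i}=\beta_j\tau_{j,i}.$$

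We prove three properties by induction over the slots.

- **(i)** We have $h_{j,i}(y(s))\le0$ for $s\le s_{j,i}$. In particular, the new wall does not change the earlier path.
- **(ii)** During slot $(j,i)$, we have $\dot y+Py=w_{j,i-1}-\psi'(h_{j,i}/\omega_{j,i})a_{j,i}$, which is a convex combination of $w_{j,i-1}$ and $w_{j,i}$.
- **(iii)** At the end of the slot, $h_{j,i}\ge5\omega_{j,i}$.

We first record consequences that hold wherever (i) and (ii) have been established. Equation (A.14) is the gradient flow of a convex $C^2$ function, so its speed is nonincreasing. Thus $\|\dot y(s)\|\le\|\dot y(0)\|=1$ for $s\ge0$. By (ii), $y^{j-1}$ vanishes until stage $j$ starts. Together with $y^m(0)=0$, (A.12) and $\beta_{j+1}\le\beta_j$, this gives

$$|p_{j-1}y^{j-1}|\le2\beta_j,\qquad|p_jy^j|\le2\beta_j\qquad\text{during stage }j.\tag{A.15}$$

The vector $a_{j,i}$ involves only these two coordinates. Hence (ii) and (A.13) give

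$$\langle a_{j,i},\dot y\rangle\ge(8-2\sqrt2)\beta_j\ge5\beta_j\qquad\text{during slot }(j,l),\ l\le i.\tag{A.16}$$

Now assume (i)–(iii) for all slots before $(j,i)$.

*Proof of (i).* It suffices to show that $\langle a_{j,i},y\rangle$ is nondecreasing up to time $s_{j,i}$. Within stage $j$, this is (A.16). Before stage $j$ we have $y^{j-1}=0$, and $\langle a_{j,i},e_j\rangle>0$ by (A.13) with $l=0$. It remains to check that $y^j$ is nondecreasing before stage $j$.

For $j=m$ this is explicit. For $j<m$, the coordinate vanishes before stage $j+1$. In the first slot of that stage, $\dot y^j+p_jy^j=g$, where

$$g=\psi'(h_{j+1,1}/\omega_{j+1,1})\,\langle w_{j+1,1},e_j\rangle$$

is nonnegative and, by (A.16), nondecreasing in time. Therefore $y^j(s)=\int_0^{s-s_{j+1,1}}\exp(-p_ju)\,g(s-u)\,du$ is nondecreasing. In the other slots of that stage, $\dot y^j\ge\frac12\sin\phi_{j+1}-2\beta_{j+1}>0$.

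*Proof of (ii).* Each earlier wall ended its own slot with $h\ge5\omega$. By the speed bound and (A.12), its $h$ can then decrease by at most $2\omega$ before time $T$. All earlier walls therefore have $\psi'=1$ throughout the current slot. Their gradients sum to $e_m-w_{j,i-1}$, which gives (ii).

*Proof of (iii).* Integrate (A.16) over the current slot. This completes the induction.

We will also need $y^m\ge0$ on $[0,T]$. In the first slot, $\dot y^m\ge\frac12\cos\phi_m-2\beta_m\ge1/4$. So $y^m$ reaches at least $\tau_{m,1}/4$, and it can later lose at most $2\beta_m\tau_{m,1}$.

**Step 4: the learning problem.** Define

$$r(x)=\tfrac12\|x+e_m\|^2+V(P^{-1/2}x),\qquad\ell(x,z)=-2x^m+z\,\psi(-x^m),\quad z\in\{0,1\}.$$

Then A 3.1 holds with $\mu=1$, $G=3$ and a finite $L$. Since $V\ge0$ and $V(-e_m)=0$ by (i), the minimizer of $r$ is $x_0=-e_m$.

The Hessian of $x\mapsto V_{j,i}(P^{-1/2}x)$ has Lipschitz constant at most

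$$\frac{6\|P^{-1/2}a_{j,i}\|^3}{\omega_{j,i}^2}\le6\,\beta_j^{-2N_j-2}\,\frac{p_{j-1}^2}{p_j^{3/2}}=6\alpha\,\beta_j^{-2N_j-2}q_j^{-1/4}.$$

Since $q_j^{-1/4}\le q_{j-1}^{-1/8}$, these constants sum to at most $\alpha/6$ by (A.11). The loss adds at most $6$. As $\alpha\ge38$, we have $6+\alpha/6\le(\alpha-1)/3\le L_H$, so A 3.2 holds.

**Step 5: the two runs.** Let $S=(0,\dots,0)$ and $\widetilde S=(0,\dots,0,1)$. In the variable $y=P^{-1/2}x$, the flow $\dot x=-P\nabla F(x)$ is (A.14). The flow $\widetilde y$ for $\widetilde F$ has the additional velocity $\psi'(-\widetilde y^m)e_m/n$.

Both flows first traverse the segment from $-e_m$ to $0$, on which $\nabla V=0$ by (i). The second arrives earlier by

$$h=\int_0^1\Big(\frac1{1+u}-\frac1{1+u+\psi'(u)/n}\Big)du\in\Big[\frac1{12n},\frac1{2n}\Big].$$

Here we used $\int_0^1\psi'=1/2$ and the fact that the product of the two denominators lies in $[1,6]$. The additional velocity vanishes wherever $y^m\ge0$. By uniqueness of solutions, $\widetilde y(s-h)=y(s)$ for $s\in[0,T]$.

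The last slot has length $\beta_1^{10}q_0/\alpha^2\ge1/n\ge h$. In it, $\dot y^0\ge\frac12\cos\phi_1-2\beta_1\ge1/4$. Hence

$$\|\widetilde x(T-h)-x(T-h)\|\ge\sqrt{p_0}\,\big(y^0(T)-y^0(T-h)\big)\ge\frac{\sqrt{p_0}}{48n}\ge\frac{\alpha\varepsilon}{288\,C^{4/7}}.$$

Finally, PGD is the Euler scheme for these globally Lipschitz flows. Take $t=\lfloor(T-h+\log2)/\gamma\rfloor$ and let $\gamma\downarrow0$. The step is eventually admissible, and $\|\Delta_t\|$ converges to the left side above. □

## B PROOFS FOR THE STOCHASTIC REGULARIZED SETTING

### B.1 Linear recursions along a deterministic path

A superscript $\rm d$ marks quantities of the deterministic runs. Fix $t\ge1$, and put $\Lambda=1+2M+\log t$ and $\Gamma=2(1+M)$.

**Lemma B.1.** *Let $B_k$ be one of the sequences $\nabla^2F(x_k^{\rm d})$, $\nabla^2\widetilde F(\widetilde x_k^{\rm d})$ or $H_k^{\rm d}$. Write the solution of*

$$u_0=0,\qquad u_{k+1}=u_k-Q(B_ku_k+b_k)$$

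*as $u_m=\sum_{k<m}K_{m,k}b_k$, where the matrices $K_{m,k}$ are deterministic. For $1\le m\le t$:*

*(a) For any random $b_k$, $\|u_m\|_{L^2}\le(\Lambda/\mu)\max_{k<m}\|b_k\|_{L^2}$. The same bound holds for each realization, with Euclidean norms.*

*(b) For martingale differences $b_k$, $\|u_m\|_{L^2}\le\Gamma\sqrt{\eta/\mu}\,\max_{k<m}\|b_k\|_{L^2}$.*

*(c) $\sum_{k<m}\|K_{m,k}\|^2\le\Gamma^2\eta/\mu$.*

*Proof.* Lemma A.2 gives $[B]_{0,m}\le2\mu M$. Freeze the recursion at $A=I-QB_m$ and apply (A.10):

$$\|u_m\|_{L^2}\le\Big\|\sum_{k<m}A^{m-1-k}Qb_k\Big\|_{L^2}+2M\Big(\frac1m\sum_{k<m}\mathbb E\|u_k\|^2\Big)^{1/2}.$$

Let $b=\max_{k<m}\|b_k\|_{L^2}$. For (a), the first term is at most $(1+\log t)b/\mu$ by (A.8). Summing (A.4) bounds the average in the second term by $b^2/\mu^2$. The statement for each realization is the case of nonrandom $b_k$.

For (b), orthogonality and (A.8) bound the square of the first term by

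$$b^2\int_0^\infty\min\{\eta,(\mu s)^{-1}\}^2\,ds=2\eta b^2/\mu.$$

The cross term in $\mathbb E\|u_{k+1}\|_*^2$ also vanishes, so $\mathbb E\|u_{k+1}\|_*^2\le\mathbb E\|u_k\|_*^2-\mu\mathbb E\|u_k\|^2+\eta b^2$. The average is therefore at most $\eta b^2/\mu$, and $\sqrt2+2M\le\Gamma$.

For (c), apply (b) with $b_k$ equal to an independent random sign times a top unit right singular vector of $K_{m,k}$. □

### B.2 Proof of Theorem 3.6

We use the following inequality of Pinelis (1994, Theorem 3.5). If $X_k$ are martingale differences in a Hilbert space and $\|X_k\|\le c_k$ for constants $c_k$, then

$$\mathbb P\Big(\Big\|\sum_kX_k\Big\|\ge u\Big)\le2\exp\Big(-\frac{u^2}{2\sum_kc_k^2}\Big).$$

Set $\lambda=\log(4nt^3)$ and $a=4G\Gamma\sqrt{2\lambda\eta/\mu}$. Then $\vartheta_t=\Lambda a(L_H/\mu+L_\delta/G)$.

**Tracking the deterministic runs.** The error $E_k=x_k-x_k^{\rm d}$ satisfies

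$$E_{k+1}=E_k-Q\big(\nabla^2F(x_k^{\rm d})E_k+b_k+\xi_k\big).$$

Here $\|b_k\|\le L_H\|E_k\|^2/2$, and $\xi_k=\nabla f_{I_k}(x_k)-\nabla F(x_k)$ is a martingale difference with $\|\xi_k\|\le2G$.

By Lemma B.1(c) and Pinelis's inequality, for each $m\le t$ we have $\|\sum_{k<m}K_{m,k}\xi_k\|\le a/2$ with probability at least $1-2\exp(-\lambda)$. If this holds for all $m\le t$, then Lemma B.1(a) and induction give

$$\|E_m\|\le\frac a2+\frac{\Lambda L_Ha^2}{2\mu}\le a.$$

The same argument applies on $\widetilde S$. Let $\tau$ be the first time either tracking error exceeds $a$. A union bound gives $\mathbb P(\tau\le t)\le4t\exp(-\lambda)=1/(nt^2)$.

**Comparing the displacements.** Let $J_k=\mathbf 1\{I_k=n\}$, and let $H_{i,k}$ be defined as $H_k$ with $f_i$ in place of $F$. The difference $W_k=\Delta_k-\Delta_k^{\rm d}$ satisfies

$$W_{k+1}=W_k-Q(H_k^{\rm d}W_k+b'_k+\zeta_k),$$

where

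$$b'_k=(H_k-H_k^{\rm d})\Delta_k+\frac{\delta_k-\delta_k^{\rm d}}n,\qquad\zeta_k=(H_{I_k,k}-H_k)\Delta_k+\Big(J_k-\frac1n\Big)\delta_k.$$

Define $W'$ by the same recursion with $b'_k$ and $\zeta_k$ multiplied by $\mathbf 1\{k<\tau\}$. This indicator depends only on $I_0,\dots,I_{k-1}$, so the stopped $\zeta_k$ are martingale differences. Moreover, $W'_k=W_k$ for $k\le\tau$.

Let $w=\max_{k\le t}\|W'_k\|_{L^2}<\infty$. Theorem 3.4 gives $\|\mathbf 1\{k<\tau\}\Delta_k\|_{L^2}\le w+\Xi\varepsilon$. For $k<\tau$ we have $\|H_k-H_k^{\rm d}\|\le L_Ha$ and $\|\delta_k-\delta_k^{\rm d}\|\le L_\delta a$. Also $\|H_{i,k}-H_k\|\le L_\delta$ by (A.2). By linearity and Lemma B.1(a, b),

$$w\le\frac{\Lambda a}\mu\Big(L_H(w+\Xi\varepsilon)+\frac{L_\delta}n\Big)+\Gamma\sqrt{\frac\eta\mu}\Big(L_\delta(w+\Xi\varepsilon)+\frac{2G}{\sqrt n}\Big).$$

In the two terms containing $L_\delta$, use $1/(\mu n)\le\Xi\varepsilon/(2G)$ and $\Gamma\sqrt{\eta/\mu}\le\Lambda a/(2G)$. This yields

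$$w\le\vartheta_t(w+\Xi\varepsilon)+\Gamma\varepsilon\sqrt{\eta\mu n}.$$

Since $\vartheta_t\le1/2$, we get $w\le2\vartheta_t\Xi\varepsilon+2\Gamma\varepsilon\sqrt{\eta\mu n}$.

**The exceptional event.** Each step increases $\|\Delta_k\|_*$ and $\|\Delta_k^{\rm d}\|_*$ by at most $2G\sqrt\eta$. Thus $\|W_t\|\le4\eta Gt$ always, and

$$\|\mathbf 1\{\tau\le t\}W_t\|_{L^2}\le4\eta G/\sqrt n\le2\varepsilon\sqrt{\eta\mu n}.$$

Adding this to $w$ proves the first claim. The second follows from

$$\|\Delta_t\|_{L^2}\le2\Xi\varepsilon+6\Xi\varepsilon\sqrt{\eta\mu n}\le\sqrt{40}\,\Xi\sigma.\qquad\square$$

### B.3 Proof of Proposition 3.7

**Time averages.** Condition on the past and apply (A.3) with $u=\Delta_k$, $H=H_{I_k,k}$ and $b=J_k\delta_k$. Here $\mathbb E\|b\|\le2G/n$ and $\mathbb E\|b\|^2\le4G^2/n$. Therefore

$$\mathbb E\|\Delta_{k+1}\|_*^2\le\mathbb E\|\Delta_k\|_*^2-\mu\,\mathbb E\|\Delta_k\|^2+\mu\sigma^2.$$

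Summing proves the first bound in (3.3). In particular, $\liminf_k\|\Delta_k\|_{L^2}\le\sigma$.

**Long run.** Apply (A.4) with $u=x_k-x_0$ and $b=\nabla f_{I_k}(x_0)$. This gives $\|x_h-x_0\|_*^2\le G_0^2/(\mu(1-\rho))$ for every $h$ and every index sequence, and likewise on $\widetilde S$.

At time $h$, start a second pair of runs from $x_0$, using the indices $I_h,I_{h+1},\dots$. After $t$ steps, their displacement has the law of $\Delta_t$. By contraction and (A.1), each new run is within Euclidean distance $\chi\rho^tG_0/\mu$ of the corresponding original run. Hence

$$\|\Delta_t\|_{L^2}\le\|\Delta_{t+h}\|_{L^2}+2\chi\rho^tG_0/\mu.$$

Take the lower limit as $h\to\infty$.

**Sharpness.** Take $r=\mu x^2/2$, $\ell=zx$, $z_n=-G$ and $\widetilde z_n=G$. Then $\Delta_{k+1}=(1-\eta\mu)\Delta_k+2\eta GJ_k$. Its second moment tends to

$$\varepsilon^2\Big(1+\frac{\eta\mu(n-1)}{2-\eta\mu}\Big)\ge\frac{\sigma^2}2.\qquad\square$$

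## C PROOFS FOR THE CONSTRAINED SETTING

### C.1 Proof of Theorem 4.2

The upper bound is Lemma A.4 with $D=G/\mu$. For the lower bound, let $\alpha=\min\{\bar\chi,\sqrt n\}$. The scaling in Appendix A.4, applied also to $K$, lets us choose $\mu$ and $G$ freely.

If $\alpha<\sqrt2$, take $K=[-1,1]$, $f=x^2/2-zx$ with $z=\pm1$, and $P=\gamma=1$. Then $G=2$, and flipping one record gives $\|\Delta_1\|=2/n=\varepsilon/2$.

Otherwise, write $x=(u,v)$ and take

$$f(x,z)=\tfrac12\|x\|^2-zu,\qquad K=\{x:\|x\|\le3,\ \alpha u\le v\},\qquad P=\operatorname{diag}(1,\alpha^2),\qquad\gamma=\alpha^{-2}.$$

Let $S=(1,\dots,1)$ and $\widetilde S=(1,\dots,1,2)$. Then $\mu=L=\eta=1$, $G=5$ and $1/n\le\gamma\le1/2$. Choose $t$ with $(1-\gamma)^t\in[1/4,1/2]$, and set $x_0=(1-(1-\gamma)^{-t},0)$.

Without projection, the runs would be $(u_k,0)$ and $(\widetilde u_k,0)$, where

$$u_k=1-(1-\gamma)^{k-t},\qquad\widetilde u_k=u_k+\frac{1-(1-\gamma)^k}n.$$

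For $k<t$ we have $-3\le u_k\le-\gamma\le-1/n$. Both points then lie in $K$, so the projection is inactive.

At time $t$, we have $u_t=0$ and $\widetilde u_t\in[1/(2n),1/n]$. The $P^{-1}$-projection of $(\widetilde u_t,0)$ onto the half-plane $\{\alpha u\le v\}$ is $(\widetilde u_t/2,\alpha\widetilde u_t/2)$. This point lies in $K$, so it equals $\widetilde x_t$. Since $x_t=0$,

$$\|\Delta_t\|\ge\frac\alpha{4n}=\frac{\alpha\varepsilon}{40}.\qquad\square$$

### C.2 Proof of Proposition 4.3

Each recursion used to prove (3.3) in Appendix B.3 bounds the $\|\cdot\|_*$-distance between two updated points, or between an updated point and $x_0$. Since $\Pi$ is nonexpansive and $\Pi x_0=x_0$, these bounds still hold after projection. □

## D PROOF OF THEOREM 5.1

Let $\hat x(S)$ be any of the outputs considered, and let $S^{(i)}$ replace $z_i$ by an independent copy. With shared indices, exchangeability gives

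$$\mathbb E[\mathcal R(\hat x)-F(\hat x)]=\frac1n\sum_i\mathbb E\big[\ell(\hat x(S^{(i)}),z_i)-\ell(\hat x(S),z_i)\big].$$

In the constrained setting we read $\ell=f$. In the regularized setting, $r$ cancels from $\mathcal R-F$. Hence $\operatorname{gen}(\hat x)$ is at most $G$ times any uniform bound on the expected displacement.

For (a), apply Theorem 3.4. The excess-risk bound then follows from (A.6) and $\mathbb EF(x_\star)\le\min\mathcal R$.

For (b), apply Theorem 3.6 together with

$$G\sigma\le G\varepsilon\Big(1+\frac{\eta\mu n}2\Big)=\frac{2G^2}{\mu n}+\eta G^2.$$

For (c), Jensen's inequality bounds the expected displacement of the average by $(\frac1T\sum_{t<T}\mathbb E\|\Delta_t\|^2)^{1/2}$. For deterministic updates this is at most $\varepsilon$ by Lemma A.4. For stochastic updates it is at most $\sigma$ by Propositions 3.7 and 4.3. □
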